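# The detection boundary for sparse binary regression with overlapping designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the detection boundary for testing the global null against alternatives with at least $p^{1-\alpha}$ signals, $0<\alpha<1$, in binary regression. The link is symmetric with positive derivative at zero. The design is a fixed binary matrix whose rows have $p^{o(1)}$ nonzero entries in an averaged sense. Every column has at least two rows to itself, and for all but $p^{o(1)}$ columns these rows form at least a fixed, arbitrarily small, fraction of the column's support. Correlations and column sizes are otherwise unrestricted. One index of the design gives the critical number of signals up to a factor $p^{o(1)}$, at every signal strength. We deduce the exact threshold below which signals of any strength are undetectable. When $\alpha>1/2$ and the columns have comparable numbers of unshared rows, much larger than $\log p$, we also obtain the sharp constant in the critical signal strength. For $\alpha<1$ this extends the sparse-regime boundary of Mukherjee, Pillai and Lin (2015) from nearly orthogonal designs to strongly correlated ones, where cancellation between signals can change the boundary.

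## 1. Introduction

Before asking which covariates affect a response, one asks whether any of them does. When the effects are few and weak, the answer is governed by a detection boundary. For Gaussian sequences the boundary was found by Ingster (1997), and Donoho and Jin (2004) showed that the Higher Criticism Test attains it. Ingster, Tsybakov and Verzelen (2010) and Arias-Castro, Candès and Plan (2011) extended these results to linear regression.

Mukherjee, Pillai and Lin (2015), henceforth MPL, treated binary responses. Their motivation was sequencing studies, in which rows of the design are subjects and columns are rare variants. Call a row *private* to column $j$ if its only nonzero entry is in that column. Let $r_j$ count these rows, and put $r_*=\min_jr_j$ and $r^*=\max_jr_j$. Suppose that $n_*$ rows are not private, each with at most $Q_0$ nonzero entries, and that
$$n_*Q_0^2\ll r^*\log p. \tag{1.1}$$
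Consider $p^{1-\alpha}$ signals of strength $A$, with $\alpha>1/2$ and link $\theta$. When $r_*\gg\log p$, Theorem 7.4 of MPL places the critical value of $A^2$ between
$$\frac{\rho^*(\alpha)\log p}{2\theta'(0)^2r^*}\quad\text{and}\quad\frac{\rho^*(\alpha)\log p}{2\theta'(0)^2r_*}, \tag{1.2}$$
where $\rho^*(\alpha)=\alpha-1/2$ for $\alpha\le3/4$ and $\rho^*(\alpha)=(1-\sqrt{1-\alpha})^2$ otherwise. MPL also discovered a second component of the boundary: for nearly orthogonal designs with $r^*\ll\log p$, no signal strength suffices.

Three questions remain. Condition (1.1) allows only about $r^*\log p$ shared rows among at least $pr_*$, and MPL pose the case of stronger correlation as an open problem. The bounds (1.2) match only if $r^*/r_*\to1$. The range $r_j\asymp\log p$ is not covered.

We answer all three questions for $0<\alpha<1$ and for *Overlapping Designs* (Definition 3.1). Roughly, these have sparse rows, and a fixed fraction of each column's support is private. The fraction may be as small as we like, so most rows may be shared and every column may be highly correlated with another. Our main result, Theorem 5.1, gives an index $\Lambda$ such that detection is impossible when $\Lambda\ge p^\delta$ and possible when $\Lambda\le p^{-\delta}$, for any fixed $\delta>0$. It has three explicit consequences.

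First, nondetectability at all signal strengths is decided by the numbers $\kappa_j=\min\{\|\mathbf Xb\|_0:b_j\neq0\}$. The critical number of signals is $(\sum_j2^{-\kappa_j})^{1/2}$, up to a factor $p^{o(1)}$.

Second, when $\alpha>1/2$, $r_*\gg\log p$ and $r^*=O(r_*)$, the sharp signal strength is an explicit function of the corresponding $\ell_2$ minima. This closes the gap in (1.2) in that range.

Third, for $\alpha>1/2$ and columns of equal size, correlation does not move the boundary as long as half of each column is private. The constant one half is optimal.

We next compare with the existing literature. Boundaries for independent, identically distributed sparse mixtures are known in great generality [Cai and Wu (2014), Kotekal (2021)], and Chan (2023) treats exponential families with logarithmically many replicates. The curve we obtain for the balanced orthogonal design is of that type, and we do not claim it as new. For Gaussian sequences, Hall and Jin (2010) study randomly placed signals in correlated noise. Kotekal and Gao (2021) and Chhor, Mukherjee and Sen (2022) find minimax rates, up to constants, under structured correlation and under unequal variances, respectively. Ma, Cai and Li (2021) obtain rate optimal global tests for logistic regression with random designs. We know of no earlier sharp boundary for binary regression that accounts for cancellation between correlated columns. The idea of countering cancellation by examining small connected sets of covariates is due to Jin, Zhang and Zhang (2014), who used it for variable selection in linear models.

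Section 2 introduces the model, Section 3 the designs and the index, and Section 4 the tests. Section 5 states the results and Section 6 discusses their limits. All proofs are in the Appendix.

## 2. Preliminaries

The design $\mathbf X\in\{0,1\}^{n\times p}$ is fixed and has rows $\mathbf x_i^t$. We observe independent $y_i\in\{0,1\}$ with
$$\mathbb P_\beta(y_i=1)=\theta(\mathbf x_i^t\beta).$$
Throughout, $\theta$ is a fixed distribution function with $\theta(z)+\theta(-z)=1$, differentiable at $0$, and $\theta'(0)>0$. The logistic and probit links qualify.

Let $k=p^{1-\alpha}$ with $\alpha\in(0,1)$ fixed, and let $A=A_p>0$. Write $\Theta_k^A$ for the set of vectors with at least $k$ nonzero entries, all of absolute value at least $A$. We test $H_0:\beta=0$ against $H_1:\beta\in\Theta_k^A$, with
$$\operatorname{Risk}(\mathsf T)=\mathbb P_0(\mathsf T=1)+\sup_{\beta\in\Theta_k^A}\mathbb P_\beta(\mathsf T=0).$$
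A sequence of tests is *asymptotically powerful* if its risk tends to $0$ as $p\to\infty$. It is *asymptotically powerless* if the lower limit of its risk is at least $1$.

### 2.1. Notation

Let $S_i$ be the support of row $i$ and $C_j$ that of column $j$. Put $\Omega_j=\{i:S_i=\{j\}\}$, $r_j=|\Omega_j|$ and $d_j=|C_j|$. The canonical basis vectors are $\mathbf e_j$, and $\mathcal I(\cdot)$ is an indicator.

Set $Y_i=2y_i-1$, $\mu(z)=2\theta(z)-1$ and $\mu_A=\mu(A)$. Under $\mathbb P_b$ the vector $Y$ has mean $v(b)=(\mu(\mathbf x_i^tb))_{i\le n}$. For $v\in[-1,1]^n$, independent signs with mean $v$ have likelihood ratio $L_v=\prod_i(1+v_iY_i)$ with respect to $\mathbb P_0$. For $0\le u\le1$ define
$$\varphi(u,x)=\log\frac{(1+x)^{1+u}+(1-x)^{1+u}}2,\qquad \psi_v(u)=\log\mathbb E_0L_v^{1+u}=\sum_i\varphi(u,v_i).$$
Finally, let $I(x)=\partial_u\varphi(0,x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$.

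## 3. Design matrices

**Definition 3.1.** A sequence of binary matrices is an *Overlapping Design* if $r_*\ge2$ and there are a constant $M\ge1$ and a sequence $Q=p^{o(1)}$ such that:

- (D1) $\sum_{i\in C_j}|S_i|^2\le Qr_j$ for every $j$;
- (D2) $d_j\le Mr_j$ for all but at most $Q$ columns.

By enlarging $Q$, we always assume $Q\ge\log p$.

Both conditions hold if $\max_i|S_i|=p^{o(1)}$ and $d_j\le Mr_j$ for all $j$. The normalized inner product of two columns can be as large as $1-1/M$, and nothing is assumed about $r^*/r_*$.

The class contains the designs of MPL that satisfy (1.1) with $r_*\ge2$ and $r^*=O(r_*)$. For these, $\sum_{i\in C_j}|S_i|^2\le r_j+n_*Q_0^2\le r_j\log p$ for large $p$. Also $\sum_j(d_j-r_j)\le n_*Q_0$, so only $o(\log p)$ columns have $d_j>2r_j$.

A signal at column $j$ can be partly cancelled by signals at other columns. We measure the best that such cancellation can achieve by
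$$\Psi_j(u)=\inf_{b\in\mathcal B_j(A)}\psi_{v(b)}(u),\qquad \mathcal B_j(A)=\{b:\ b_j\ne0,\ |b_l|\ge A\text{ whenever }b_l\ne0\}.$$

**Definition 3.2.** Put $\lambda_j=r_j\mu_A^2$ and
$$W_j=\begin{cases}\min\{1,\ (k\lambda_j^2)^{-1}\},&\lambda_j\le1,\\[4pt] \displaystyle\sup_{0<u\le1}\exp\Big\{-\frac{\log k+\Psi_j(u)}u\Big\},&\lambda_j>1.\end{cases}$$
The *detection index* is $\Lambda=\Lambda(k,A)=k^{-1}\sum_{j=1}^pW_j$.

Informally, $W_j$ is the largest probability with which a signal can be placed at $j$ unnoticed. Then $\Lambda>1$ says that the design has room to hide $k$ signals.

## 4. Tests

Fix $\delta\in(0,1-\alpha]$, and put $\varepsilon=\delta/(8M)$ and $K=\lceil2/\varepsilon\rceil$. A column is *strong* if $\lambda_j>9\log p$. A column that is not strong is

- *irregular* if $d_j>Mr_j$;
- *weak* if $d_j\le Mr_j$ and $\lambda_j\le\varepsilon\log p$;
- *moderate* otherwise.

Let $V$ be the set of moderate columns and $F$ the set of weak or irregular columns.

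### 4.1. The Max Test and a weighted quadratic test

Let $Z_j=\sum_{i\in\Omega_j}Y_i$. The Max Test rejects if $|Z_j|>2\sqrt{r_j\log p}$ for some $j$. Let $F_0$ be the set of weak columns with $k\lambda_j^2>1$. The quadratic test rejects if
$$\mathsf T_2:=\sum_{j\in F_0}\frac{Z_j^2/r_j-1}{\lambda_j}>kp^{-\delta/3}.$$

### 4.2. The Cluster Higher Criticism Test

A *cluster* is a nonempty set $B\subset V$ with $|B|\le K$. Call row $i$ *light* if $|S_i|\le Q$, and let $N(B)$ be the set of light rows with $S_i\cap B\ne\emptyset$. Partition $N(B)$ into *cells*: each $\Omega_l$, $l\in B$, is a cell, and the other rows are grouped by the value of $S_i\cap B$. There are at most $K+2^K$ cells. Define
$$G_B=\max_\nu\log L_\nu=\sum_{\text{cells }c}|c|\,I(\bar Y_c).$$
The maximum is over $\nu\in[-1,1]^n$ that are constant on cells and vanish outside $N(B)$, and $\bar Y_c$ is the average of $Y$ over $c$. This is a likelihood ratio statistic of the kind studied by Hoeffding (1965).

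A column may overlap very many others slightly, so we weight the clusters. For distinct columns $j,l$ that are not strong, put $a_{jl}=\mu_A^2|C_j\cap C_l|$. Let
$$\tau(B)=\sum_{\text{trees }\mathcal T\text{ with vertex set }B}\ \prod_{\{j,l\}\in\mathcal T}a_{jl},\qquad\tau(\{j\})=1.$$
Order $V$ by decreasing $W_j$, and let $V_m$ consist of its first $\min(m,|V|)$ elements. For powers of two $1\le m\le2p$ and integers $0\le t\le2\log p$, set
$$H(m,t)=\sum_{j\in V_m}\sum_{B\ni j}\tau(B)\{\mathcal I(G_B\ge t)-\mathbb P_0(G_B\ge t)\}.$$
The Cluster Higher Criticism Test rejects if
$$\max_{m,t}\frac{H(m,t)}{\sqrt{me^{-t}}}>h_p:=\exp\sqrt{\log p\,\log Q}.$$
The threshold $h_p$ is $p^{o(1)}$ and eventually exceeds every fixed power of $Q$.

The *combined test* rejects when any of the three tests does.

## 5. Detection boundary and asymptotic analysis for Overlapping Designs

**Theorem 5.1.** *Let $\mathbf X$ be an Overlapping Design, let $k=p^{1-\alpha}$ with $0<\alpha<1$, and let $A=A_p>0$ be arbitrary. Fix $\delta\in(0,1-\alpha]$.*

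1. *If $\Lambda(k,A)\ge p^\delta$ for all large $p$, then all tests are asymptotically powerless.*
2. *If $\Lambda(k,A)\le p^{-\delta}$ for all large $p$, then the combined test is asymptotically powerful.*
3. *One sequence of tests, depending only on the designs and on $\theta$, is asymptotically powerful for every $(\alpha,\delta,A)$ satisfying the condition in part 2.*

**Remark 5.2.** Each $W_j$ is nonincreasing in $k$, so $\Lambda$ decreases at least as fast as $1/k$. Let $k_*=\sup\{k\in[1,p]:\Lambda(k,A)\ge1\}$, with $k_*=1$ if the set is empty. For any fixed $\delta>0$, detection is impossible when $k\le k_*p^{-\delta}$ and possible when $k\ge k_*p^\delta$. The theorem thus identifies the critical sparsity exponent at every signal strength.

### 5.1. Nondetectability irrespective of signal strength

Recall that $\kappa_j=\min\{\|\mathbf Xb\|_0:b_j\ne0\}$, where $\|\cdot\|_0$ counts nonzero entries. Clearly $r_j\le\kappa_j\le d_j$.

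**Theorem 5.3.** *Let $\mathbf X$ be an Overlapping Design, let $0<\alpha<1$, and fix $\delta>0$.*

1. *If $k^2\le p^{-\delta}\sum_j2^{-\kappa_j}$ for large $p$, then all tests are asymptotically powerless, for every sequence $A$.*
2. *If $k^2\ge p^{\delta}\sum_j2^{-\kappa_j}$ for large $p$, then an asymptotically powerful test exists for some sequence $A$.*

For the orthogonal design with $r$ replicates and $\alpha>1/2$, the transition is at $r=(2\alpha-1)\log_2p$.

### 5.2. The sharp signal strength

Let $\omega_j=\min\{\|\mathbf Xb\|_2^2:b\in\mathcal B_j(1)\}$, so that $r_j\le\omega_j\le d_j$. Order these numbers as $\omega_{(1)}\le\dots\le\omega_{(p)}$. Define
$$g(m)=\begin{cases}\frac12\log m-\log k,&m\le k^4,\\ (\sqrt{\log m}-\sqrt{\log k})^2,&m>k^4,\end{cases}\qquad A_*^2=\frac1{2\theta'(0)^2}\max_{1\le m\le p}\frac{g(m)}{\omega_{(m)}}.$$

**Theorem 5.4.** *Let $\mathbf X$ be an Overlapping Design with $r_*\gg\log p$ and $r^*=O(r_*)$, and let $1/2<\alpha<1$. Let $A=cA_*$ with $c>0$ fixed. If $c<1$, all tests are asymptotically powerless. If $c>1$, an asymptotically powerful test exists.*

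Note that $g(p)=\rho^*(\alpha)\log p$. Under (1.1), at least half of the columns have $d_j\le(1+o(1))r^*$. Hence $A_*^2$ lies asymptotically between the two bounds in (1.2), and it equals their common value when $r^*/r_*\to1$.

### 5.3. When correlation changes the boundary

Define
$$\alpha^*(d,A)=\min_{0\le u\le1}\frac{1+d\,\varphi(u,\mu_A)/\log p}{1+u}.$$

**Theorem 5.5.** *Let $\mathbf X$ be an Overlapping Design and let $1/2<\alpha<1$. Suppose that, for some sequence $d$, we have $\min_jd_j\ge(1-o(1))d$, and $d_j\le(1+o(1))d$ for at least $p/2$ columns. Assume one of the following:*

- *(a) $r_*\ge(1/2-o(1))d$;*
- *(b) $r_*\ge d/M$ and $\max_{j\ne l}|C_j\cap C_l|=o(d)$.*

*Then all tests are asymptotically powerless if $\alpha>\limsup\alpha^*(d,A)$, and an asymptotically powerful test exists if $\alpha<\liminf\alpha^*(d,A)$.*

These designs therefore have the boundary of the orthogonal design with $d$ replicates, including when $d\asymp\log p$. The shared rows are needed to attain it. If $r_j=d/2\gg\log p$ for all $j$, a test that uses only private rows requires $A^2$ to be twice as large.

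**Example 1 (Pairs).** Match the columns in pairs. Give each column $r\ge2$ private rows and each pair $d-r$ common rows, where $d/M\le r<d/2$. Opposite signals within a pair cancel on the common rows, and the boundary is $\alpha^*(2r,A)$. For $r\gg\log p$ the critical $A^2$ is multiplied by $d/(2r)$. Thus $1/2$ in condition (a) cannot be lowered.

**Example 2 (A cycle).** Keep the same $r$ and $d$, with $d-r$ even. Arrange the columns on a cycle and let each share $(d-r)/2$ rows with each of its two neighbors. The boundary is now $\alpha^*(d,A)$. So the numbers $r_j$ and $d_j$ alone do not determine the boundary.

## 6. Discussions

For Overlapping Designs, both components of the boundary are governed by how small $\mathbf Xb$ can be made with $b_j\ne0$. Size is measured by $\ell_0$ for very strong signals, by $\ell_2$ for weak ones, and by $\psi$ in between.

The results have several limits. We do not treat the endpoint $\alpha=1$ or the window $\Lambda=p^{o(1)}$. For the balanced orthogonal design with $\alpha<1/2$, Theorem 5.1 gives the critical value $\mu_A^2=\sqrt p/(kr)$ only up to a factor $p^{o(1)}$, and there the dense-regime result of MPL is finer. The tests are built for the analysis, and we make no claim about their practical cost. Designs without private rows, where cancellation can involve unboundedly many columns, are outside our class.

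## Appendix: Proofs

Inequalities are asserted for large $p$. In Sections A.1–A.3, the constants $C$ and the exponents in $Q^{O(1)}$ depend only on $\theta,M,\alpha,\delta$. The error bounds in Section A.3 are uniform in $A$ and $\beta$.

### A.1. Elementary facts

The function $\mu$ is odd, nondecreasing and bounded, and $\mu'(0)>0$. Hence $|\mu(z)|$ is within constant factors of $\min(|z|,1)$, and for every finite sum
$$\Big|\mu\Big(\sum_lz_l\Big)\Big|\le C_\theta\sum_l|\mu(z_l)|. \tag{A.1}$$

**Lemma A.1.** *For $u\in[0,1]$ and $|x|\le1$, the function $\varphi(u,x)$ is nondecreasing in $|x|$, and*
$$ux^2/2\le uI(x)\le\varphi(u,x)\le ux^2,\qquad0\le\partial_u^2\varphi(u,x)\le x^2.$$
*As $x\to0$, $\varphi(u,x)=(1+o(1))u(1+u)x^2/2$ uniformly in $u$.*

*Proof.* Monotonicity follows from the convexity of $z\mapsto z^{1+u}$. For $|x|=1$ we have $\varphi=u\log2$. For $x=\tanh h$ we have $\varphi=\log\cosh((1+u)h)-(1+u)\log\cosh h$, so
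$$\partial_u^2\varphi=h^2/\cosh^2((1+u)h)\le\tanh^2h.$$
The first chain follows from convexity in $u$, together with $\varphi(0,x)=0$, $I(x)\ge x^2/2$ and $\varphi(1,x)=\log(1+x^2)$. The expansion holds because $I(x)\sim x^2/2$ and $\partial_u^2\varphi\sim x^2$ uniformly in $u$. ∎

The private rows give
$$\psi_{v(b)}(u)\ge\frac u2\sum_lr_l\,\mu(b_l)^2. \tag{A.2}$$
In particular, $W_j\le e^{-\lambda_j/2}/k$ when $\lambda_j>1$. For a weak column $j$,
$$\Psi_j(1)\le\psi_{v(A\mathbf e_j)}(1)\le d_j\mu_A^2\le(\delta/8)\log p. \tag{A.3}$$
For a column $j$ that is not strong, (D1) gives
$$\sum_{l\ne j}a_{jl}\le\mu_A^2\sum_{i\in C_j}|S_i|\le Q\lambda_j\le9Q^2. \tag{A.4}$$
Finally, any $x_1\ge\dots\ge x_N\ge0$ with $N\le p$ satisfy
$$\max_m mx_m\le\sum_mx_m\le(1+\log p)\max_m mx_m. \tag{A.5}$$

### A.2. Proof of Theorem 5.1: lower bound

It suffices to find priors $\pi$ with $\pi(\Theta_k^A)\to1$ whose integrated likelihood ratios satisfy $\mathbb E_0|L_\pi-1|\to0$. Our priors switch on each of $m$ disjointly supported vectors independently, with probability $w=2k/m$. Since $k\to\infty$, at least $k$ are switched on with probability tending to one. We write $\xi,\xi'$ for independent vectors of $m$ independent Bernoulli$(w)$ variables.

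**Lemma A.2.** *Let $m\ge2k$ and $D\ge1$. Let $\Gamma$ be a symmetric matrix with nonnegative entries and row sums at most $h\le1$. If $k^2(D-1+h)/m\to0$, then*
$$\mathbb E\big[D^{\xi^t\xi'}\exp(\xi^t\Gamma\xi')\big]\le1+o(1).$$

*Proof.* Put $\gamma=\Gamma\xi$. Then $\gamma_q\le1$ and $\sum_q\gamma_q\le h\|\xi\|_1$. Also
$$D^{\xi_q}e^{\gamma_q}-1\le3(D-1)\xi_q+2\gamma_q.$$
The expectation over $\xi'$ is therefore at most $\exp(w\kappa\|\xi\|_1)$, where $\kappa=3(D-1)+2h$. The full expectation is at most $\exp\{mw(e^{w\kappa}-1)\}$. This tends to one, because $w\kappa\le mw^2\kappa\to0$. ∎

**Lemma A.3.** *Suppose that $m\ge2k$ columns have $\lambda_j\le\lambda$, where $Q\lambda\to0$ and $k^2Q^2\lambda^2/m\to0$. Then all tests are asymptotically powerless.*

*Proof.* On these columns take $\beta_j=A\xi_j\sigma_j$, with independent uniform signs $\sigma_j$, and put $\beta_j=0$ elsewhere. For an independent copy $\beta'$,
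$$\mathbb E_0L_\pi^2=\mathbb E\prod_i\{1+v_i(\beta)v_i(\beta')\}\le\mathbb Ee^f,\qquad f=\sum_iv_i(\beta)v_i(\beta').$$
Condition on $\xi,\xi',\sigma'$. Then $f$ is odd in $\sigma$, so it has mean zero. By (A.1), changing $\sigma_j$ changes $f$ by at most $c_j=\xi_j(\Gamma\xi')_j$, where
$$\Gamma_{jl}=2C_\theta^2\mu_A^2\sum_{i\in C_j\cap C_l}|S_i|.$$
By (D1), $\Gamma$ has row sums at most $h_0=2C_\theta^2Q\lambda$. The bounded differences inequality [McDiarmid (1989)] gives
$$\mathbb E_\sigma e^f\le\exp\Big(\sum_jc_j^2/8\Big)\le\exp(h_0\,\xi^t\Gamma\xi'/8).$$
Lemma A.2, with $D=1$ and $h=h_0^2/8$, yields $\mathbb E_0L_\pi^2\to1$. ∎

The next lemma uses the truncated second moment method of Ingster (1997), after thinning a family of overlapping alternatives.

**Lemma A.4.** *Let $b^1,\dots,b^m$, $m\le p$, be nonzero vectors with supports $B_q$ of size at most $K$. Suppose that:*

- *no support contains a strong column, and each column lies in at most $Q^{O(1)}$ supports;*
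- *$|b_l^q|\ge A$ and $|\mu(b_l^q)|\le C\mu_A$ for $l\in B_q$;*
- *there are a fixed $c>0$, a number $w_0$ with $mw_0\ge kp^c$, and $u_q\in(0,1]$ such that*
$$k\,w_0^{u_q}\exp\{\psi_{v(b^q)}(u_q)\}\le1. \tag{A.6}$$

*Then all tests are asymptotically powerless.*

*Proof.* Since $w_0\ge1/p$ and $\psi\ge0$, (A.6) forces $u_q\ge1-\alpha$ and $w_0\le1$. Let $N_q=\bigcup_{l\in B_q}C_l$. By (A.1) there is a constant $C_1$ such that
$$\Big|v_i\Big(\sum_q\xi_qb^q\Big)\Big|\le C_1\mu_A\sum_q\xi_q\,\mathcal I(i\in N_q). \tag{A.7}$$

*Thinning.* Consider the matrix with zero diagonal and off-diagonal entries
$$C_1^2\mu_A^2|N_q\cap N_{q'}|+\mathcal I(B_q\cap B_{q'}\ne\emptyset).$$
By (A.4), its row sums are bounded by some $R=Q^{O(1)}$ with $R\ge1$. Select each index independently with probability $1/(4R)$. Discard a selected index if its row sum over the selected indices exceeds $1/2$. By Markov's inequality, at least $m/(8R)$ indices remain on average. So there is a subfamily of size $m'\ge m/(8R)$ within which all row sums are at most $1/2$. Its supports are disjoint.

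Restrict to this subfamily and let $\beta=\sum_q\xi_qb^q$, with $w=2k/m'$. Then $\zeta:=(w/w_0)^{1-\alpha}\to0$.

*Truncation.* Call a row *common* if it lies in two or more of the remaining sets $N_q$. Let $L_q$ be the likelihood ratio of $b^q$ on the rows of $N_q$ that are not common, and put $\tilde L_q=L_q\mathcal I(L_q\le1/w)$. By (A.6),
$$\mathbb E_0(L_q-\tilde L_q)\le w^{u_q}\,\mathbb E_0L_q^{1+u_q}\le\frac\zeta k,\qquad\mathbb E_0\tilde L_q^2\le w^{u_q-1}\,\mathbb E_0L_q^{1+u_q}\le D:=\frac\zeta{kw}.$$
The last inequality also shows that $D\ge1$.

Given $\xi$, the likelihood ratio is $\prod_{q:\xi_q=1}L_q$ times a factor that involves only common rows. Replace each $L_q$ by $\tilde L_q$ and average over $\xi$. This gives $\tilde L\le L_\pi$ with
$$\mathbb E_0(L_\pi-\tilde L)\le m'w\zeta/k=2\zeta.$$
Let $\Gamma_{qq'}$ be $C_1^2\mu_A^2$ times the number of common rows in $N_q\cap N_{q'}$, including the case $q=q'$. A diagonal entry is at most the sum of the other entries in its row, so $\Gamma$ has row sums at most $1$. By (A.7) and independence,
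$$\mathbb E_0\tilde L^2\le\mathbb E\big[D^{\xi^t\xi'}\exp(\xi^t\Gamma\xi')\big].$$
Since $k^2D/m'=\zeta/2\to0$, Lemma A.2 gives $\mathbb E_0\tilde L^2\le1+o(1)$. As $\mathbb E_0\tilde L\to1$, it follows that $\mathbb E_0|L_\pi-1|\to0$. ∎

We now prove part 1. Assume $\sum_jW_j\ge kp^\delta$. By passing to subsequences, we may suppose that one of the following cases holds for all $p$.

*Case 1: the columns with $\lambda_j\le Q^{-2}$ contribute at least $kp^{\delta/2}$ to $\sum_jW_j$.* By (A.5), some $m$ of them have $W_j\ge w_0$, where $mw_0\ge kp^{\delta/3}$ and $w_0\le1$. Apply Lemma A.3 with $\lambda=\min\{Q^{-2},(kw_0)^{-1/2}\}$.

*Case 2: there are at least $k^2p^{\delta/4}$ weak columns.* By (A.3), Lemma A.4 applies to the vectors $A\mathbf e_j$ for these columns, with $u_j=1$ and $w_0=p^{-\delta/8}/k$.

*Case 3: neither of the above holds.* Strong columns contribute at most $1$ to $\sum_jW_j$, and irregular columns at most $Q$. Weak columns with $\lambda_j>Q^{-2}$ have $W_j\le Q^4/k$, so they contribute at most $kp^{\delta/4}Q^4$. Hence $V$ contributes at least $kp^\delta/2$.

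By (A.5) there is a set $J\subset V$ of size $m$ on which $W_j>w_0$, where $mw_0\ge kp^{\delta/2}$. Since $w_0\le1/k$, we have $m\ge k^2p^{\delta/2}$, and so $|F|\le2mp^{-\delta/4}$.

For $j\in J$, the definition of $W_j$ provides $b^j\in\mathcal B_j(A)$ and $u_j$ satisfying (A.6). Since $w_0\ge1/p$, (A.2) gives
$$\sum_lr_l\,\mu(b_l^j)^2\le2\log p.$$
So the support of $b^j$ contains no strong column and at most $K$ moderate columns. Each of the latter has $\mu(b_l^j)^2\le(2/\varepsilon)\mu_A^2$.

It remains to prune these vectors. Join two moderate columns $l,l'$ when $a_{ll'}\ge1$. By (A.4) this graph has degrees at most $9Q^2$. Let $B_j$ be the component containing $j$ of the subgraph induced by $V\cap\operatorname{supp}b^j$. Each column lies in at most $Q^{O(1)}$ of the sets $B_j$. Therefore
$$\sum_{j\in J}\ \sum_{l\in B_j,\,f\in F}a_{lf}\le Q^{O(1)}|F|=o(m).$$
Keep the indices $j$ whose inner sum is at most $1$. At least $m/2$ are kept.

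For such $j$, let $\tilde b^j$ be the restriction of $b^j$ to $B_j$. The vector $v(\tilde b^j)$ vanishes on rows that do not meet $B_j$. On rows that meet $B_j$ it agrees with $v(b^j)$, apart from at most $(K^2+1)/\mu_A^2$ rows, where its entries are at most $C\mu_A$ in absolute value. Lemma A.1 gives
$$\psi_{v(\tilde b^j)}(u)\le\psi_{v(b^j)}(u)+Cu.$$
Lemma A.4 thus applies to the $\tilde b^j$, with $e^{-C}w_0$ in place of $w_0$. This proves part 1. ∎

### A.3. Proof of Theorem 5.1: upper bound

Assume $\sum_jW_j\le kp^{-\delta}$.

**Step 1: four bounds.** A tree containing $j$ can be grown from $j$ one leaf at a time. So (A.4) gives $\sum_{B\ni j}\tau(B)\le K(9KQ^2)^K$. A light row meets at most $Q$ columns. Hence, for all $j$ and $i$,
$$\sum_{B\ni j}\tau(B)\le Q^{O(1)},\qquad\sum_{B:\,i\in N(B)}\tau(B)\le Q^{O(1)}. \tag{A.8}$$

By Chernoff's bound, each cell satisfies $\mathbb P_0(|c|I(\bar Y_c)\ge t)\le2e^{-t}$. Thus $\mathbb E_0\exp\{(1-\gamma)|c|I(\bar Y_c)\}\le2/\gamma$ for $0<\gamma<1$. The cells are independent, so taking $\gamma=1/\log p$ gives
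$$\mathbb P_0(G_B\ge t)\le Q^{O(1)}e^{-t},\qquad0\le t\le2\log p. \tag{A.9}$$

Next, write $f_B=\mathcal I(G_B\ge t)$ and $c_B=|B\cap V_m|\tau(B)$. Under any $\mathbb P_\beta$, use the orthogonal decomposition $f_B=\sum_{U\subset N(B)}f_{B,U}$ of a function of independent variables [Efron and Stein (1981)]. For $U\ne\emptyset$, (A.8) gives $\sum_{B:\,U\subset N(B)}c_B\le Q^{O(1)}$. Applying the Cauchy–Schwarz inequality for each $U$, we get
$$\operatorname{Var}_\beta H(m,t)=\sum_{U\ne\emptyset}\mathbb E_\beta\Big(\sum_Bc_Bf_{B,U}\Big)^2\le Q^{O(1)}\sum_Bc_B\operatorname{Var}_\beta f_B.$$
Now $\operatorname{Var}_\beta f_B\le\mathbb E_\beta f_B$ and $\sum_Bc_B\le mQ^{O(1)}$. With (A.9), this gives
$$\operatorname{Var}_\beta H(m,t)\le Q^{O(1)}\{|\mathbb E_\beta H(m,t)|+me^{-t}\}. \tag{A.10}$$

Finally, $G_B$ is unchanged by $Y\mapsto-Y$. Average the likelihood ratio of the rows in $N(B)$ over this symmetry, and bound the arithmetic mean below by the geometric mean. With $v=v(\beta)$,
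$$\mathbb P_\beta(G_B\ge t)\ge\mathbb P_0(G_B\ge t)\prod_{i\in N(B)}\sqrt{1-v_i^2}\ge\mathbb P_0(G_B\ge t)\Big(1-\sum_{i\in N(B)}v_i^2\Big). \tag{A.11}$$

There are $O(\log^2p)$ pairs $(m,t)$. By (A.10) and Chebyshev's inequality, the Cluster Higher Criticism Test has type I error at most $Q^{O(1)}/h_p^2\to0$.

**Step 2: the Max Test.** Its type I error is at most $2/p$, by Hoeffding's inequality. Fix $\beta\in\Theta_k^A$, with support $S$, and put $s=|S|\ge k$ and $v=v(\beta)$. If $r_j\mu(\beta_j)^2>9\log p$ for some $j$, Chebyshev's inequality bounds the type II error by $1/\log p$. We may therefore assume
$$r_j\,\mu(\beta_j)^2\le9\log p\quad\text{for all }j. \tag{A.12}$$
Then $S$ contains no strong column, and $|\mu(\beta_l)|\le C\mu_A$ for $l\in V$.

**Step 3: the quadratic test.** By (A.3), every weak column satisfies $\min\{1,(k\lambda_j^2)^{-1}\}\le p^{\delta/8}W_j$. Hence at most $kp^{-7\delta/8}$ weak columns lie outside $F_0$, and
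$$\sigma^2:=\sum_{j\in F_0}\lambda_j^{-2}\le k^2p^{-7\delta/8}.$$
With $x=\mu(\beta_j)$, direct calculation gives $\mathbb E_\beta(Z_j^2/r_j-1)=(r_j-1)x^2\ge r_jx^2/2$ and $\operatorname{Var}_\beta(Z_j^2/r_j)\le2+4r_jx^2$. The $Z_j$ are independent and $\lambda_j^{-1}\le\sigma$ on $F_0$, so
$$\mathbb E_\beta\mathsf T_2\ge|S\cap F_0|/2,\qquad\operatorname{Var}_\beta\mathsf T_2\le2\sigma^2+8\sigma\,\mathbb E_\beta\mathsf T_2.$$
Under $H_0$ the mean is zero and $\sigma\ll kp^{-\delta/3}$, so the type I error tends to zero. If $|S\cap F|\ge kp^{-\delta/4}$, then $\mathbb E_\beta\mathsf T_2\ge kp^{-\delta/4}/4$, and the type II error tends to zero too. We may therefore also assume
$$|S\cap F|\le kp^{-\delta/4}. \tag{A.13}$$
In particular, $S'=S\cap V$ has at least $s/2$ elements.

**Step 4: many useful clusters.** Call a cluster $B\subset S'$ *closed* if
$$|B|=K\quad\text{or}\quad\sum_{l\in B,\,l'\in S'\setminus B}a_{ll'}\le Q^{-3}.$$
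Fix $j\in S'$. Let $\tau_h$ be the total weight $\sum\tau(B)$ of the clusters $B\subset S'$ of size $h$ that contain $j$, so that $\tau_1=1$.

Suppose that closed clusters carry less than half of $\tau_h$. Attach a new leaf from $S'$, in all possible ways, to the trees on the other clusters. Each tree on $h+1$ vertices arises at most $h$ times, so $\tau_{h+1}\ge\tau_h/(2KQ^3)$. All clusters of size $K$ are closed. Hence the closed clusters containing $j$ have total weight at least $(2KQ^3)^{-K}$.

Call a cluster $B$ *contaminated* if
$$\sum_{i\in N(B):\ S_i\cap S\cap F\ne\emptyset}(v_i^2+\mu_A^2)>1/Q.$$
By (A.1), every light row satisfies $v_i^2\le CQ\sum_{l\in S_i}\mu(\beta_l)^2$. Since $d_l\le Qr_l$, (A.12) gives
$$\sum_{i\text{ light}}v_i^2\le Q^{O(1)}s. \tag{A.14}$$
We have $|\mu(\beta_l)|\le C\mu_A$ on $V$ and $|\mu(\beta_l)|\ge\mu_A$ on $S$. So a light row that meets $S\cap F$ satisfies
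$$v_i^2+\mu_A^2\le CQ^2\sum_{l\in S_i\cap F}\mu(\beta_l)^2.$$
The sum over all such rows is at most $Q^{O(1)}|S\cap F|$. By (A.8) and (A.13), the contaminated clusters have total weight at most $Q^{O(1)}sp^{-\delta/4}$.

Call $(j,B)$ a *good pair* if $j\in B$ and $B$ is closed and uncontaminated. We have shown that
$$\sum_{\text{good }(j,B)}\tau(B)\ge s\,Q^{-O(1)}. \tag{A.15}$$

**Step 5: the power of one cluster.**

**Lemma A.5.** *There is a constant $\eta>0$ with the following property. Let $(j,B)$ be good, and let $m$ be the smallest power of two with $j\in V_m$. Then some integer $t\in[0,2\log p]$ satisfies*
$$\mathbb P_\beta(G_B\ge t)\ge p^\eta\max\Big\{\frac1k,\ e^{-t},\ \frac{\sqrt{me^{-t}}}k\Big\}. \tag{A.16}$$

*Proof.* Put $\chi=\log(m/k)+(\delta/2)\log p$. Since $m\le2p$ and $\delta\le1-\alpha$, we have $\chi+(\delta/4)\log p\le\log p$.

We first construct a vector $\nu$, constant on cells and zero outside $N(B)$, and a set $E\subset N(B)$. Write $\nu^\circ$ for $\nu$ with its entries in $E$ set to zero, and $\psi=\psi_{\nu^\circ}$. We require:

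- (i) $\nu_i^\circ=v_i$ whenever $\nu_i^\circ\ne0$, and $\sum_{i\in E}(v_i^2+\nu_i^2)\le C/Q$;
- (ii) $\varepsilon\log p\le\|\nu^\circ\|_2^2\le C\log p$;
- (iii) $\psi(u)\ge u\{\chi+(\delta/4)\log p\}-\log k$ for $0\le u\le1$.

If $|B|=K$, let $\nu=v$ on $\bigcup_{l\in B}\Omega_l$ and $\nu=0$ elsewhere, and let $E=\emptyset$. Then $2\log p\le\|\nu\|_2^2\le9K\log p$. Hence $\psi(u)\ge u\log p$, and (i)–(iii) hold.

If $|B|<K$, let $b\in\mathcal B_j(A)$ be the restriction of $\beta$ to $B$. All entries of $v(b)$ are at most $C\mu_A$ in absolute value. Let $\nu=v(b)$ on $N(B)$, and let $E$ be the set of rows of $N(B)$ that meet $S\setminus B$.

The rows of $E$ that meet $S\cap F$ contribute at most $C/Q$ to the sum in (i), because $B$ is uncontaminated. Because $B$ is closed, $E$ has at most $Q^{-3}\mu_A^{-2}$ other rows, and each has $v_i^2\le CQ^2\mu_A^2$. This proves (i). Property (ii) holds because $\Omega_j\subset N(B)\setminus E$ and $d_l\le Mr_l$ on $B$.

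For (iii), note that $j$ has rank greater than $m/2$ in $V$, so $W_j\le2kp^{-\delta}/m$. By the definition of $W_j$,
$$\psi_{v(b)}(u)\ge u\log\{mp^\delta/(2k)\}-\log k.$$
The vector $\nu^\circ$ is obtained from $v(b)$ by zeroing $E$ and the rows that are not light. By (D1), each $C_l$ with $l\in B$ contains at most $r_l/Q\le9/\mu_A^2$ rows that are not light. Lemma A.1 therefore gives $\psi(u)\ge\psi_{v(b)}(u)-Cu$, which proves (iii).

*Choice of tilt.* Let $u$ maximize the concave function $u\chi-\psi(u)$ on $[0,1]$, and let $D$ be the maximum. Put $z=\psi'(u)$ and $J=uz-\psi(u)\ge0$. Optimality gives $z\le\chi$ if $u>0$, and $z\ge\chi$ if $u<1$. Hence
$$J\le D,\qquad z-J=\chi-D+(1-u)(z-\chi)\ge\chi-D.$$
If $u\le(1-\alpha)/2$, then $D\le u\log p\le\frac12\log k$. Otherwise (iii) gives $D\le\log k-(\delta/8)\log k$. Also $z\ge\psi'(0)\ge\|\nu^\circ\|_2^2/2$. In all cases,
$$J\le(1-\delta/8)\log k,\qquad z\ge\frac\varepsilon2\log p,\qquad z-J\ge\log\frac m{k^2}+\frac\delta2\log p. \tag{A.17}$$

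*Change of measure.* Let $\Xi=\log L_{\nu^\circ}$. By (i), $\Xi$ is finite $\mathbb P_\beta$-almost surely and $\mathbb E_\beta e^{u\Xi}=e^{\psi(u)}$. Under the law with density $e^{u\Xi-\psi(u)}$ relative to $\mathbb P_\beta$, the variable $\Xi$ has mean $z$ and variance $\psi''(u)\le C\log p$. For a suitable $\Delta=O(\sqrt{\log p})$, that law gives probability at least $1/2$ to $\{|\Xi-z|\le\Delta\}$. Consequently
$$\mathbb P_\beta(|\Xi-z|\le\Delta)\ge\tfrac12e^{-J-\Delta}.$$
Put $\tilde\nu_i=\tanh\{(1+u)\operatorname{artanh}\nu_i\}$, with $\tilde\nu_i=\nu_i$ when $|\nu_i|=1$. This vector is constant on cells, vanishes outside $N(B)$, and satisfies $|\tilde\nu_i|\le2|\nu_i|$. Thus
$$G_B\ge\log L_{\tilde\nu}=(1+u)\Xi-\psi(u)+\sum_{i\in E}\log(1+\tilde\nu_iY_i).$$
By (i), $|\tilde\nu_i|\le1/2$ on $E$. So the last sum is at least $\sum_{i\in E}(\tilde\nu_iY_i-\tilde\nu_i^2)$, whose mean and variance are $O(1/Q)$. It therefore exceeds $-1$ with probability at least $1/2$, independently of $\Xi$. With $t=\lfloor J+z-2\Delta-1\rfloor\ge0$, we obtain
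$$P:=\mathbb P_\beta(G_B\ge t)\ge\tfrac14e^{-J-\Delta}.$$
The three inequalities in (A.17) give, respectively,
$$kP\ge k^{\delta/8}p^{-o(1)},\qquad e^tP\ge p^{\varepsilon/2-o(1)},\qquad k^2P^2e^t/m\ge p^{\delta/2-o(1)}.$$
These imply (A.16). If $t>2\log p$, replace it by $\lfloor2\log p\rfloor$. This can only increase $P$, and the maximum in (A.16) is then $1/k$. ∎

**Step 6: conclusion.** Lemma A.5 assigns one of $O(\log^2p)$ values $(m,t)$ to each good pair. By (A.15), some value is assigned to good pairs of total weight at least $sQ^{-O(1)}$. Fix that value.

By (A.9) and (A.16), each of these pairs contributes at least $\frac12\tau(B)\mathbb P_\beta(G_B\ge t)$ to $\mathbb E_\beta H(m,t)$. By (A.8), (A.9), (A.11) and (A.14), all other pairs together contribute at least $-Q^{O(1)}se^{-t}$. The middle term of the maximum in (A.16) absorbs this loss. Since $s\ge k$,
$$\mathbb E_\beta H(m,t)\ge p^{\eta/2}\max\{1,\sqrt{me^{-t}}\}.$$
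By (A.10) and Chebyshev's inequality, $H(m,t)$ exceeds half its mean with probability at least $1-Q^{O(1)}p^{-\eta/2}$. On that event the test rejects, because $h_p=p^{o(1)}$. This proves part 2. ∎

### A.4. Proof of Theorem 5.1: adaptation

Fix rational $\alpha\in(0,1)$ and $\delta\in(0,1-\alpha]$, and let $\mathcal A_p=\{A:\Lambda(k,A)\le p^{-\delta}\}$. The risk of the combined test tends to zero uniformly over $A\in\mathcal A_p$.

There are finitely many tests on $\{0,1\}^n$. If $\mathcal A_p\neq\emptyset$, one of them, say $\mathsf T^{\alpha,\delta}$, therefore has the following property: for every $A\in\mathcal A_p$, it is the combined test for some $A'\le A$ in $\mathcal A_p$. Since $\Theta_k^A\subset\Theta_k^{A'}$, it works for all $A\in\mathcal A_p$. If $\mathcal A_p=\emptyset$, let $\mathsf T^{\alpha,\delta}$ never reject.

Enumerate the rational pairs, and reject if any of the first $N_p$ tests does. Let $N_p\to\infty$ slowly enough that the total type I error tends to zero.

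Now let $\alpha$ be arbitrary and suppose $\Lambda(k,A)\le p^{-\delta}$. Take a rational $\alpha'\in(\alpha,1)$, and put $k'=p^{1-\alpha'}$ and $u_0=(1-\alpha')/2$. In the supremum defining $W_j$ at $k'$, the terms with $u<u_0$ are at most $p^{-2}$. Hence
$$\Lambda(k',A)\le(k/k')^{1+1/u_0}\Lambda(k,A)+p^{-1}.$$
If $\alpha'$ is close enough to $\alpha$, this is at most $p^{-\delta'}$ for some rational $\delta'\in(0,1-\alpha']$. Since $\Theta_k^A\subset\Theta_{k'}^A$, part 3 follows. ∎

### A.5. Proof of Theorem 5.3

Rescaling a minimizer for $\kappa_j$ shows that $\Psi_j(1)\le\kappa_j\log2$. So $W_j\ge2^{-\kappa_j}/k$ when $\lambda_j>1$. When $\lambda_j\le1$ we have $W_j\ge1/k$. Part 1 now follows from Theorem 5.1.

For part 2, fix $p$. By the definition of $\kappa_j$, after any $\kappa_j-1$ rows are deleted, $\mathbf e_j$ still lies in the span of the remaining rows. So there is a finite $C_{\mathbf X}$ such that every $b$ has at least $\kappa_j$ rows with $|\mathbf x_i^tb|\ge|b_j|/C_{\mathbf X}$. Lemma A.1 gives
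$$\Psi_j(u)\ge u\,\kappa_jI(\mu(A/C_{\mathbf X})).$$
As $A\to\infty$, we have $\lambda_j\to r_j\ge2$ and $I(\mu(A/C_{\mathbf X}))\to\log2$. Hence $W_j\to2^{-\kappa_j}/k$. Choose $A_p$ so that $\Lambda\le2k^{-2}\sum_j2^{-\kappa_j}$, and apply Theorem 5.1. ∎

### A.6. Proof of Theorem 5.4

We have $g(m)\le\log p$ and $\omega_j\ge r_*$. For $m=\lfloor p/2\rfloor$, also $g(m)\asymp\log p$ and $\omega_{(m)}\le Mr^*$. Hence $A^2\asymp(\log p)/r_*\to0$ and $\lambda_j\asymp\log p$. Put $z_j=2\theta'(0)^2A^2\omega_j$. Then $z_j\ge c_0\log p$ for a constant $c_0>0$.

Suppose that $b\in\mathcal B_j(A)$, and that $\psi_{v(b)}(u)/u$ or $2\theta'(0)^2\|\mathbf Xb\|_2^2$ is at most $2\log p$. The private rows give $\sum_lr_l\mu(b_l)^2=O(\log p)$. So $b$ has boundedly many nonzero entries, and $\|b\|_1\to0$ uniformly. Lemma A.1 then gives
$$\psi_{v(b)}(u)=(1+o(1))\,2\theta'(0)^2u(1+u)\|\mathbf Xb\|_2^2.$$
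Consequently, uniformly in $j$ and $u\in(0,1]$,
$$\min\{\Psi_j(u)/u,\ 2\log p\}=\min\{(1+u)z_j,\ 2\log p\}+o(\log p).$$
By (A.5), up to a factor $p^{o(1)}$ and an additive error $O(1/p)$, the index $\Lambda$ equals
$$\max_m\sup_{0<u\le1}\exp\Big[(1+u)\Big\{\frac{\log m}{1+u}-\frac{\log k}u-z_{(m)}\Big\}\Big].$$
Elementary calculus shows that
$$\sup_{0<u\le1}\Big\{\frac{\log m}{1+u}-\frac{\log k}u\Big\}=g(m).$$
By the definition of $A_*$, we have $g(m)\le z_{(m)}/c^2$ for all $m$, with equality for some $m$. Since $z_{(m)}\ge c_0\log p$, the index is at least a positive power of $p$ if $c<1$, and at most a negative power of $p$ if $c>1$. Apply Theorem 5.1. ∎

### A.7. Proof of Theorem 5.5 and of the examples

We claim that every $b\in\mathcal B_j(A)$ has at least $(1-o(1))d$ rows with $|v_i(b)|\ge\mu_A$. If $b$ has one nonzero entry, use the rows of $C_j$. Under (a), two nonzero entries supply $2r_*$ private rows. Under (b), $M$ or more nonzero entries supply $d$ private rows. With fewer than $M$, all but $o(d)$ rows of $C_j$ meet no other nonzero entry. This proves the claim.

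Write $f(u)=d\,\varphi(u,\mu_A)$. The claim gives $\Psi_j\ge(1-o(1))f$ for all $j$. Taking $b=A\mathbf e_j$ gives $\Psi_j\le(1+o(1))f$ for at least $p/2$ columns.

Suppose $\alpha>\limsup\alpha^*$. Then there are a constant $c>0$ and $u=u_p\in(0,1]$ with $f(u)\le\{(1+u)\alpha-1-c\}\log p$. For at least $p/2$ columns,
$$\log k+\Psi_j(u)\le(u\alpha-c/2)\log p,$$
and so $W_j\ge p^{-\alpha+c/2}$. This also holds when $\lambda_j\le1$, since then $W_j\ge1/k$, which is at least the supremum in Definition 3.2. Hence $\Lambda\ge p^{c/2}/2$.

Suppose $\alpha<\liminf\alpha^*$. Then $f(u)\ge\{(1+u)\alpha-1+c\}\log p$ for all $u$ and some constant $c>0$. Taking $u=1$ shows that $d\mu_A^2\ge c\log p$, so every $\lambda_j>1$. For all $j$ and $u$,
$$\log k+\Psi_j(u)\ge(u\alpha+c/2)\log p.$$
Hence $W_j\le p^{-\alpha-c/2}$ and $\Lambda\le p^{-c/2}$. Theorem 5.1 completes the proof.

In Example 1, every $b\in\mathcal B_j(A)$ has at least $\min(d,2r)=2r$ rows with $|v_i(b)|\ge\mu_A$. If $j'$ is the partner of $j$, the vector $v(A\mathbf e_j-A\mathbf e_{j'})$ has exactly $2r$ nonzero entries, all equal to $\pm\mu_A$. So $\Psi_j(u)=2r\varphi(u,\mu_A)$, and likewise $\omega_j=2r$.

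In Example 2, suppose that the support of $b$ is not the whole cycle. The maximal arc of the support containing $j$ has two ends, and each supplies $(d-r)/2$ rows that meet only one nonzero entry. Together with $\Omega_j$ this gives $d$ rows. If the support is the whole cycle, there are $pr\ge d$ private rows. So $\Psi_j(u)=d\varphi(u,\mu_A)$.

In both examples the calculation above gives the stated boundary. ∎

## References

Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* **39** 2533–2556.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* **60** 2217–2232.

Chan, H. P. (2023). Thresholding the higher criticism test statistics for optimality in a heterogeneous setting. arXiv:2311.03763.

Chhor, J., Mukherjee, R. and Sen, S. (2022). Sparse signal detection in heteroscedastic Gaussian sequence models: Sharp minimax rates. arXiv:2211.08580.

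Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38** 1686–1732.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36** 369–401.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4** 1476–1526.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* **15** 2723–2772.

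Kotekal, S. (2021). Statistical limits of sparse mixture detection. arXiv:2104.02507.

Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Ma, R., Cai, T. T. and Li, H. (2021). Global and simultaneous hypothesis testing for high-dimensional logistic regression models. *J. Amer. Statist. Assoc.* **116** 984–998.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

Mukherjee, R., Pillai, N. S. and Lin, X. (2015). Hypothesis testing for high-dimensional sparse binary regression. *Ann. Statist.* **43** 352–381.
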